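# Maximum Likelihood Identification of Dynamical Networks without Regularity: A Tight Bound on the Loss of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansson, da Mata and Andersen showed that the Gaussian maximum likelihood estimate of the plants in a partially measured ARMAX network is consistent. They also showed that it is asymptotically efficient under differential identifiability and local regularity. We determine what remains when regularity is dropped. We keep their other assumptions and take the true parameter to be interior to a compact product set whose noise part is convex. The estimate is then asymptotically normal if and only if an explicit linear condition on the plants holds, and in that case it is efficient. We construct four-module networks of total order $n$, with one weak and three strong excitations, in which its asymptotic mean squared error exceeds that of ordinary least squares by a factor proportional to $n$. Conversely, under the same assumptions, its local asymptotic risk is at most $Cn$ times that of any estimator, where $C$ is an absolute constant.

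*Keywords:* Dynamical networks, partial measurements, maximum likelihood, singular models, lower bounds.

## I. Introduction

A common argument for maximum likelihood (ML) in system identification is that a correct noise model gives the best asymptotic accuracy. In closed-loop identification, this is the reason for preferring the direct method to indirect methods [1].

Work on networks with known topology has addressed three questions. The first is whether the measured signals determine the modules, e.g. [2], [3]. The second is how to estimate the modules consistently, e.g. [4], [5]. The third is how accurate the estimates are, e.g. [6].

Hansson, da Mata and Andersen [7] consider networks of autoregressive moving-average models with exogenous inputs (ARMAX) in which only some signals are measured. The noise parameters are then typically not identifiable. They prove that the ML estimate of the plant parameters is nevertheless consistent [7, Theorem 6]. They obtain efficiency at regular points of the observed-data model, assuming differential identifiability [7, Remark 5].

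The present paper asks how far the efficiency result extends without regularity. Under the remaining assumptions of [7] and a convexity and interior-point condition on the parameter set, listed as A1–A7 below, we obtain:

1. the limit distribution of the ML estimate, and a necessary and sufficient condition for it to be normal. In the example of [7], with stable modules and two measured signals, the condition fails exactly when two particular modules share a pole.
2. networks of total order $n=2d+2$, with one weak and three sufficiently strong excitations, in which ML has at least $d/150$ times the asymptotic mean squared error of least squares with no noise model.
3. a matching upper bound. The local asymptotic risk of ML is at most $Cn$ times the optimal risk, for any topology and any number of measured signals.

Item 1 uses the classical description of ML as a projection onto a tangent cone [8]–[10]. Nonstandard limits caused by unidentified parameters are known from [11], and for ARMA models from [12], [13]. What is added here is the cone of the network model and the exact criterion.

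The closest precedent for Item 2 is an example of Birgé [14], see also [15, Proposition 1]. It concerns a constrained Gaussian mean in dimension $k+1$, where ML has risk at least of order $\sqrt k$ and the minimax risk is bounded. Related results appear in [16]. Our construction shares Birgé's mechanism, in which ML distorts one coordinate in order to fit noise in many others. Here the constraint arises from the network equations, and the loss persists in a fixed model as the data length tends to infinity. The loss is also linear in the dimension, which Item 3 shows to be the largest possible order.

We first describe the model and derive the limit distribution. We then characterize efficiency and prove the two bounds. The expansion of the likelihood is proved in the Appendix.

### A. Notation

The Euclidean norm is $|\cdot|$, and $\int f$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For $f=\sum_jf_je^{-\mathrm ij\omega}$, the matrix $T_N(f)$ has blocks $f_{k-l}$, $1\le k,l\le N$. Transfer functions are set in boldface, and inside spectra they are evaluated at $z=e^{\mathrm i\omega}$. Convergence in distribution is written $\Rightarrow$. The letter $C$ denotes absolute constants, which may differ between occurrences.

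## II. Model of Network

We use the model of [7]. With $z$ acting as the forward shift, the modules are
$$\mathbf A_i(z)y_i=\mathbf B_i(z)u_i+\mathbf C_i(z)e_i,\qquad 1\le i\le M.$$
The polynomials $\mathbf A_i$ and $\mathbf C_i$ are monic of degree $n_i\ge1$, and $\deg\mathbf B_i<n_i$. The $e_i$ are independent Gaussian white noises with variances $\lambda_i$. The total order is $n=\sum_in_i$. The plant parameter $\beta=(a,b)\in\mathbb R^{2n}$ collects the coefficients of the $\mathbf A_i$ and $\mathbf B_i$.

The modules are connected by $u=\Upsilon y+\Omega r$, where the zero-one matrices $\Upsilon,\Omega$ and the excitation $r$ are known. The measured signal $x$ consists of selected entries of $(y,u)$, so $x=Jy+J_rr$ for known $J$ and $J_r$.

Let $\mathbf G_i=\mathbf B_i/\mathbf A_i$, and let $\mathbf A,\mathbf B,\mathbf G$ be the corresponding diagonal matrices. The transfer matrix from $r$ to $x$ is
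$$\mathbf G_c(\beta)=J(I-\mathbf G\Upsilon)^{-1}\mathbf G\Omega+J_r.$$

The noise parameters enter the distribution of $x$ only through the cosine polynomials $\varphi_i=\lambda_i|\mathbf C_i|^2$, which have degree at most $n_i$. By spectral factorization, a positive $\varphi_i$ corresponds to exactly one pair $(\mathbf C_i,\lambda_i)$ with $\mathbf C_i$ minimum phase. We therefore use $\varphi=(\varphi_1,\dots,\varphi_M)\in\mathbb R^{n+M}$ as the noise parameter and put $\theta=(\beta,\varphi)$. The spectrum of the noise in $x$ is then *linear* in $\varphi$:
$$\Phi(\theta)=L_\beta\varphi:=\mathbf S\operatorname{diag}(\varphi_1,\dots,\varphi_M)\mathbf S^*,\qquad \mathbf S=J(\mathbf A-\mathbf B\Upsilon)^{-1}.\tag{1}$$

Let $\theta^0=(\beta^0,\varphi^0)$ be the true parameter, let $\Phi_0=\Phi(\theta^0)$, and let $\Theta$ be the parameter set. We make the following assumptions.

- **A1.** The true $\mathbf A_i$ and $\mathbf B_i$ are coprime.
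- **A2.** $J$ has full row rank.
- **A3.** On $\Theta$, every $\varphi_i$ is positive at all frequencies.
- **A4.** The process $r$ is zero mean, stationary, ergodic and independent of $e$, and it has a spectral density $\Phi_r\succ0$.
- **A5.** The true $\mathbf G$ is the only one that gives the true $\mathbf G_c$.
- **A6.** The derivative $\mathbf g_\delta$ of $\mathbf G_c$ at $\beta^0$ in the direction $\delta$ vanishes only for $\delta=0$.
- **A7.** $\Theta=\mathcal B\times\mathcal P$ is compact, the closed loop is stable on $\mathcal B$, the set $\mathcal P$ is convex, and $\theta^0$ is interior to $\Theta$.

Assumptions A1–A5 correspond to those with the same labels in [7], and A6 is differential identifiability. No regularity of the set of spectra (1) is assumed.

## III. Maximum Likelihood Estimation

Let the noise be stationary and let the excitation start at time one. Stack $N$ samples in the vectors $x$ and $r$. Given $r$, the vector $x$ is Gaussian with mean $T_N(\mathbf G_c)r$ and covariance $\Gamma=T_N(\Phi)$. The ML estimate $\hat\theta_N=(\hat\beta_N,\hat\varphi_N)$ is any measurable minimizer over $\Theta$ of
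$$\ell_N(\theta)=\tfrac12\epsilon^T\Gamma^{-1}\epsilon+\tfrac12\ln\det\Gamma,\qquad\epsilon=x-T_N(\mathbf G_c)r.\tag{2}$$
This is the exact likelihood, which [7, Eq. (26)] evaluates with a time-varying Kalman filter.

Write $L=L_{\beta^0}$, and let $L'_\delta$ be the derivative of $L_\beta$ at $\beta^0$ in the direction $\delta$. The noise parameters that the data cannot distinguish from $\varphi^0$ form the compact convex set
$$\mathcal F=\mathcal P\cap(\varphi^0+\ker L).$$
By A7, the set $\mathcal F_{\rm int}=\mathcal F\cap\operatorname{int}\mathcal P$ is dense in $\mathcal F$.

Let $\mathcal E$ be the finite-dimensional space of pairs $(\delta,\Psi)$, where $\delta\in\mathbb R^{2n}$ and $\Psi$ lies in the span of the ranges of $L$ and of all its directional derivatives. We give $\mathcal E$ the Fisher norm $\|(\delta,\Psi)\|^2=\|\delta\|_r^2+\|\Psi\|^2$, where
$$\|\delta\|_r^2=\delta^TI_r\delta=\int\operatorname{tr}(\Phi_0^{-1}\mathbf g_\delta\Phi_r\mathbf g_\delta^*),\qquad\|\Psi\|^2=\frac12\int\operatorname{tr}\big((\Phi_0^{-1}\Psi)^2\big).$$
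The matrix $I_r$ is positive definite by A4 and A6. Let $Z$ be a standard Gaussian vector in $\mathcal E$.

For $\eta=(\delta,\psi)\in\mathbb R^{2n}\times(\ker L)^\perp$ and $\varphi\in\varphi^0+\ker L$, define
$$\theta_N(\eta,\varphi)=\Big(\beta^0+\frac{\delta}{\sqrt N},\ \varphi+\frac{\psi}{\sqrt N}\Big),\qquad V_\varphi\eta=(\delta,\ L'_\delta\varphi+L\psi).$$

**Lemma 1.** *Assume A1–A7, and let the data be generated by $\theta^0$. Then the distance from $\hat\theta_N$ to $\{\beta^0\}\times\mathcal F$ tends to zero in probability. Moreover, there are random vectors $Z_N\Rightarrow Z$, a number $\varepsilon_0>0$ and a compact neighborhood $\mathcal F'$ of $\mathcal F$ in $\varphi^0+\ker L$ such that*
$$\ell_N(\theta_N(\eta,\varphi))-\ell_N(\theta^0)=-\langle Z_N,V_\varphi\eta\rangle+\tfrac12\|V_\varphi\eta\|^2+o_p(1)|\eta|^2+O_p(N^{-1/2})|\eta|^3\tag{3}$$
*uniformly for $\varphi\in\mathcal F'$ and $|\eta|\le\varepsilon_0\sqrt N$.*

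*Proof:* See the Appendix. ∎

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{ran}L$, and define
$$K_\varphi\delta=\Pi L'_\delta\varphi,\qquad\mathcal K=\{(\delta,K_\varphi\delta):\delta\in\mathbb R^{2n},\ \varphi\in\mathcal F\}.\tag{4}$$
The cone $\mathcal K$ is a union of subspaces, and it is closed since $\mathcal F$ is compact.

Almost every $Y\in\mathcal E$ has a unique nearest point in $\mathcal K$. Indeed, the squared distance to $\mathcal K$ is differentiable almost everywhere, and its gradient determines that point. Denote the first component of the nearest point by $\pi(Y)$. Minimizing first along each line in $\mathcal K$ shows that the point $\hat v$ nearest to $Z$ satisfies
$$\|\hat v\|=\max\{\langle Z,v\rangle:v\in\mathcal K,\ \|v\|=1\}\le\|Z\|.\tag{5}$$

**Theorem 2.** *Assume A1–A7. Let the data be generated by $\theta_N(\eta,\varphi)$, with fixed $\eta=(\delta,\psi)$ and $\varphi\in\mathcal F_{\rm int}$. Then*
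$$\sqrt N(\hat\beta_N-\beta^0)\Rightarrow\pi\big(Z+(\delta,K_\varphi\delta)\big).$$
*In particular, under $\theta^0$ the limit is $\hat\delta:=\pi(Z)$.*

*Proof:* By (3) and Le Cam's first and third lemmas [17, Ch. 6], the distributions under $\theta_N(\eta,\varphi)$ are contiguous to those under $\theta^0$, and under them $Z_N\Rightarrow Y=Z+V_\varphi\eta$. Hence the convergence statement and the remainder bounds of Lemma 1 remain valid.

Write $\hat\theta_N=\theta_N(\eta_N,\varphi_N)$. Then $\eta_N/\sqrt N$ and the distance from $\varphi_N$ to $\mathcal F$ tend to zero in probability. Each map $V_{\varphi'}$ is injective, so by compactness its smallest singular value is bounded away from zero for $\varphi'\in\mathcal F'$. The inequality $\ell_N(\hat\theta_N)\le\ell_N(\theta^0)$ and (3) now give $\eta_N=O_p(1)$.

Let $v_N=V_{\varphi_N}\eta_N$, and let $(Y,v)$ be a subsequential limit in distribution of $(Z_N,v_N)$. Then $v$ belongs to the closed set
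$$\mathcal K^+=\{V_{\varphi'}\eta':\varphi'\in\mathcal F,\ \eta'\text{ arbitrary}\}=\mathcal K+(\{0\}\times\operatorname{ran}L).$$
For fixed $\eta'$ and $\varphi'\in\mathcal F_{\rm int}$, the point $\theta_N(\eta',\varphi')$ lies in $\Theta$ for large $N$. Comparing it with $\hat\theta_N$ in (3) and passing to the limit gives $\|Y-v\|\le\|Y-V_{\varphi'}\eta'\|$ almost surely.

Countably many such points $V_{\varphi'}\eta'$ are dense in $\mathcal K^+$. Thus $v$ is a nearest point to $Y$ in $\mathcal K^+$. The two summands of $\mathcal K^+$ are orthogonal, so the first component of $v$ is $\pi(Y)=\pi(Z+(\delta,K_\varphi\delta))$. ∎

*Remark 1.* Let $\bar\beta_N$ be the ordinary least squares estimate, which minimizes $|x-T_N(\mathbf G_c(\beta))r|^2$ over $\mathcal B$. If $\Phi_0=I$, it is the ML estimate in the model where the spectrum is fixed at $\Phi_0$. The proofs of Lemma 1 and Theorem 2 apply to that model, with cone $\mathbb R^{2n}\times\{0\}$. Under every sequence in Theorem 2, the normalized error of $\bar\beta_N$ therefore converges in distribution to the first component $\bar\delta\sim\mathcal N(0,I_r^{-1})$ of $Z$.

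## IV. Efficiency

Whether the limit is normal is decided by the condition
$$L'_\delta(\ker L)\subseteq\operatorname{ran}L\quad\text{for all }\delta\in\mathbb R^{2n}.\tag{R}$$
It can be checked by linear algebra, and it involves neither the noise parameters nor the excitation.

**Theorem 3.** *Assume A1–A7.*

1. *If (R) holds, then $\hat\delta$ is zero mean Gaussian, and its covariance is the nuisance-adjusted Cramér–Rao bound.*
2. *If (R) fails, then $\hat\delta$ is not Gaussian, and $\mathbb P(|\hat\delta|\le t)=O(t^{2n+1})$ as $t\to0$.*
3. *Condition (R) holds for all $\beta^0$ outside a proper algebraic subset of $\mathbb R^{2n}$.*

*Proof:* The map $K_\varphi$ is linear in $\varphi$, and $\mathcal F-\varphi^0$ is a neighborhood of zero in $\ker L$. Thus (R) holds if and only if $K_\varphi$ is constant on $\mathcal F$. In that case $\mathcal K$ is a subspace and $\hat v$ is standard Gaussian on it. Hence $\hat\delta\sim\mathcal N(0,I_\beta^{-1})$, where
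$$\delta^TI_\beta\delta=\|(\delta,K_{\varphi^0}\delta)\|^2=\min_\psi\|V_{\varphi^0}(\delta,\psi)\|^2.$$
By (3), this is the Fisher information for $\beta$ after elimination of the noise parameters.

If (R) fails, the span of $\mathcal K$ strictly contains the graph of $K_{\varphi^0}$. Then $\mathcal K$ contains linearly independent unit vectors $v_1,\dots,v_{2n+1}$. Since $\mathcal F$ is compact, there is a finite $\kappa$ with $\|\hat v\|\le\kappa|\hat\delta|$. By (5),
$$\kappa|\hat\delta|\ge\max_j|\langle Z,v_j\rangle|.$$
These $2n+1$ inner products have a bounded joint density, which gives the probability bound. The distribution of $\hat\delta$ is symmetric, so if it were Gaussian it would have zero mean. But any zero mean Gaussian distribution on $\mathbb R^{2n}$, singular or not, gives a small ball of radius $t$ probability at least a constant times $t^{2n}$.

For the last statement, multiply $L_\beta$ by $|\det(\mathbf A-\mathbf B\Upsilon)|^2$. The result has the same kernel and is represented by a finite matrix that is polynomial in $\beta$. Its rank is therefore locally constant outside a proper algebraic set. At such a point, every $\chi\in\ker L$ extends to a smooth function $\chi(\beta)\in\ker L_\beta$. Differentiating $L_\beta\chi(\beta)=0$ gives $L'_\delta\chi\in\operatorname{ran}L$. ∎

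*Remark 2.* Under A1–A7, condition (R) is thus the weakest hypothesis that can replace regularity in [7]. When it fails, ML avoids the true value. For small $t$, every estimator with a zero mean normal limit at rate $\sqrt N$ has a larger limiting probability than ML of lying within $t/\sqrt N$ of $\beta^0$.

The running example of [7], taken from [2], is
$$u_1=y_2+y_3+r_1,\qquad u_2=r_2,\qquad u_3=y_1+r_3.\tag{6}$$

**Corollary 3.1.** *Consider (6) with $x=(u_1,u_3)$ and stable modules of any orders, and assume A1–A7. Then $\sqrt N(\hat\beta_N-\beta^0)$ is asymptotically normal if and only if $\mathbf G_2$ and $\mathbf G_3$ have no common pole.*

*Proof:* The network equations give
$$L_\beta\varphi=\mathbf D^{-1}\operatorname{diag}\Big(\frac{\varphi_2}{|\mathbf A_2|^2}+\frac{\varphi_3}{|\mathbf A_3|^2},\ \frac{\varphi_1}{|\mathbf A_1|^2}\Big)\mathbf D^{-*},\qquad\mathbf D=\begin{bmatrix}1&-\mathbf G_3\\-\mathbf G_1&1\end{bmatrix}.$$
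Let $\mathcal V_i$ be the space of functions $\chi_i/|\mathbf A_i|^2$, where $\chi_i$ is a cosine polynomial of degree at most $n_i$. Regard them as rational functions that are invariant under $z\mapsto1/z$. Their poles in the closed unit disc are zeros of $\mathbf A_i$, with at most the same multiplicities. Also, $\operatorname{Re}(\mathbf P/\mathbf A_i)\in\mathcal V_i$ for every real polynomial $\mathbf P$ of degree at most $n_i$.

An element $\chi\in\ker L$ is given by $\chi_1=0$ and
$$f=\chi_2/|\mathbf A_2|^2=-\chi_3/|\mathbf A_3|^2\in\mathcal V_2\cap\mathcal V_3.$$
The diagonal matrix above vanishes for this $\chi$, so the derivative of $\mathbf D$ does not contribute to $L'_\delta\chi$. With dots denoting derivatives in the direction $\delta$, condition (R) therefore says that
$$f\operatorname{Re}\big(\dot{\mathbf A}_2/\mathbf A_2-\dot{\mathbf A}_3/\mathbf A_3\big)\in\mathcal V_2+\mathcal V_3\tag{7}$$
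for all such $f$ and all $\delta$. If $\mathbf A_2$ and $\mathbf A_3$ are coprime, then $f$ has no poles and is constant, so (7) holds.

Otherwise let $z_0$ be a common zero, with multiplicities $m_2$ and $m_3$. By symmetry of (7), we may assume $m_2\ge m_3\ge1$. Take $f=\operatorname{Re}(1/\gcd(\mathbf A_2,\mathbf A_3))$, $\dot{\mathbf A}_2=1$ and $\dot{\mathbf A}_3=0$. The left side of (7) has a pole of order $m_2+m_3$ at $z_0$. Elements of $\mathcal V_2+\mathcal V_3$ have poles of order at most $m_2$ there, so (7) fails. ∎

In particular, normality fails for (6) with three identical stable first-order modules.

## V. Lower Bound

We now show that the loss can be large. Consider the acyclic network
$$u_1=y_2+y_3+r_1,\quad u_2=y_4+r_2,\quad u_3=y_4+r_3,\quad u_4=r_4,\quad x=y_1,\tag{8}$$
with module orders $(1,1,d,d)$, so that $n=2d+2$. The true system has $\mathbf A_i=\mathbf C_i=z^{n_i}$, $\lambda_i=1/4$, and
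$$\mathbf G_1=\mathbf G_2=z^{-1},\qquad\mathbf G_3=z^{-d}-z^{-1},\qquad\mathbf G_4=z^{-d}.$$

The $r_i$ are independent zero mean i.i.d. sequences. The standard deviation of $r_2$ is $1/2$, and that of the other three is $\sigma$. Let $\Theta$ be any set satisfying A3 and A7 for which $\mathcal P$ contains all $\varphi$ with $1/20\le\varphi_i\le1$. We write $\delta_i$ for the part of $\delta$ that belongs to module $i$.

**Theorem 4.** *There is an absolute constant $\sigma_0$ such that the following holds for all $d\ge13$. The system above satisfies A1–A7, and $\Phi_0=1$. The limiting errors $\hat\delta$ of ML and $\bar\delta$ of least squares satisfy*
$$\mathbb E|\hat\delta_2|^2\ge\frac d{150}\,\mathbb E|\bar\delta_2|^2\quad\text{if }\sigma\ge\sigma_0,\qquad\qquad\mathbb E|\hat\delta|^2\ge\frac d{150}\,\mathbb E|\bar\delta|^2\quad\text{if }\sigma\ge\sigma_0\sqrt d.$$

*Proof:* We isolate two weakly excited directions and show that a move along them lets the model fit about $d$ noise coordinates.

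*Step 1: The response to $r$.* We have
$$\mathbf G_c=\begin{bmatrix}\mathbf G_1&\mathbf G_1\mathbf G_2&\mathbf G_1\mathbf G_3&\mathbf G_1(\mathbf G_2+\mathbf G_3)\mathbf G_4\end{bmatrix}.$$
At the true system the modules are recovered one at a time by division, which gives A5. Assumptions A1, A2 and A4 are immediate.

Let $\dot a_{ij},\dot b_{ij}$ be the entries of $\delta_i$. Put
$$\alpha_i=\sum_j\dot a_{ij}z^{-j},\qquad\gamma_i=\sum_j\dot b_{ij}z^{-j}-\mathbf G_i\alpha_i,$$
so that $\gamma_i$ is the derivative of $\mathbf G_i$. Write $\|f\|_2^2=\int|f|^2$. Then $\|\gamma_i\|_2=|\delta_i|$ for $i\ne3$.

In $\gamma_3$, the coefficient of $z^{-d-j}$ is $-\dot a_{3j}$ for $2\le j\le d$, and it is $\dot a_{3d}-\dot a_{31}$ for $j=1$. Hence $\|\alpha_3\|_2\le C\|\gamma_3\|_2$. Since $|\mathbf G_3|\le2$, it follows that $|\delta_3|/C\le\|\gamma_3\|_2\le C|\delta_3|$.

The entries of $\mathbf g_\delta$ are
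$$g_1=\gamma_1,\quad g_2=z^{-1}(\gamma_1+\gamma_2),\quad g_3=\mathbf G_3\gamma_1+z^{-1}\gamma_3,\quad g_4=z^{-2d}\gamma_1+z^{-d-1}(\gamma_2+\gamma_3+\gamma_4).$$
This triangular system gives $|\delta|\le C\sum_i\|g_i\|_2$, and hence A6.

The noise spectrum is
$$L_\beta\varphi=\frac{\varphi_1}{|\mathbf A_1|^2}+|\mathbf G_1|^2\Big(\frac{\varphi_2}{|\mathbf A_2|^2}+\frac{\varphi_3}{|\mathbf A_3|^2}+|\mathbf G_2+\mathbf G_3|^2\frac{\varphi_4}{|\mathbf A_4|^2}\Big).\tag{9}$$
Thus $L\varphi=\sum_i\varphi_i$ and $\Phi_0=1$, and
$$\|\delta\|_r^2=\sigma^2\big(\|g_1\|_2^2+\|g_3\|_2^2+\|g_4\|_2^2\big)+\tfrac14\|g_2\|_2^2.$$

Define the weak and strong subspaces
$$\mathcal W=\{\delta:g_1=g_3=g_4=0\},\qquad\mathcal S=\{\delta:g_2=0\}=\{\delta:\delta_2=-\delta_1\}.$$
On $\mathcal W$ we have $\delta_1=0$, $\delta_3=0$ and $\gamma_4=-\gamma_2$, which forces $\alpha_4=0$. Thus $\mathcal W$ is a plane parametrized by $\delta_2$. The two subspaces are orthogonal complements for $\|\cdot\|_r$, and we write $\delta=\delta^w+\delta^s$ accordingly. Then
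$$|\delta_2^w|=2\|\delta^w\|_r,\qquad|\delta^w|=\sqrt8\,\|\delta^w\|_r,\qquad|\delta^s|\le\frac C\sigma\|\delta^s\|_r.\tag{10}$$

The vector $\bar\delta$ is standard Gaussian for $\|\cdot\|_r$. On $\mathcal S$, the map $\delta\mapsto\delta_2$ has rank two and norm at most $1/\sigma$, because $|\delta_2|=\|g_1\|_2$ there. Therefore
$$\mathbb E|\bar\delta_2|^2\le8+2/\sigma^2,\qquad\mathbb E|\bar\delta|^2\le16+Cd/\sigma^2.\tag{11}$$

*Step 2: The cone.* Differentiation of (9) gives
$$L'_\delta\varphi=2\operatorname{Re}\Big[-\sum_i\alpha_i\varphi_i+z\gamma_1(\varphi_2+\varphi_3+\varphi_4)+z^d(\gamma_2+\gamma_3)\varphi_4\Big].\tag{12}$$
This is a cosine polynomial of degree at most $2d$, while $\operatorname{ran}L$ consists of those of degree at most $d$. So $K_\varphi\delta$ lies in the span of the functions
$$E_l=2\cos((d+l)\omega),\qquad1\le l\le d,$$
which are orthonormal in the Fisher norm. Coordinates of $Z$ orthogonal to $\mathcal K$ do not affect $\hat\delta$. We may thus take $Z$ to have dimension $2n+d\le6d$.

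On $\mathcal F$ the $\varphi_i$ are positive and sum to one. Hence (12) gives $\|K_\varphi\delta\|\le C|\delta|$, and by (10),
$$\|K_\varphi\delta^s\|\le\varepsilon\|\delta^s\|_r,\qquad\varepsilon=C/\sigma.\tag{13}$$
We take $\sigma_0$ large enough that $\varepsilon\le1$.

Write $\varphi_4=f_0+2\sum_{j=1}^df_j\cos j\omega$, and put $f_j=0$ for $j>d$. For $\delta\in\mathcal W$, (12) gives
$$K_\varphi\delta=\sum_{l=1}^d\big(\dot b_{21}f_{l+1}-\dot a_{21}f_{l+2}\big)E_l.\tag{14}$$
Since $0\le\varphi_4\le1$, we have $2\sum_{j\ge1}f_j^2=\int(\varphi_4-f_0)^2\le1/4$. The Cauchy–Schwarz inequality then yields
$$\|K_\varphi\delta\|^2\le|\delta_2|^2/4=\|\delta\|_r^2,\qquad\delta\in\mathcal W.\tag{15}$$

*Step 3: The weak directions fit the noise.* Let $\mathcal K_w$ be the part of $\mathcal K$ with $\delta\in\mathcal W$, and let
$$W=\max\{\langle Z,v\rangle:v\in\mathcal K_w,\ \|v\|=1\}\ge0.$$
Put $\zeta_j=\langle Z,(0,E_{j-1})\rangle$, $\rho_j=1-j/(d+1)$, and
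$$X(\omega)=\sum_{j=2}^d\rho_j\zeta_j\cos j\omega.$$
Let $\chi$ be $2/5$ times the convolution of $\operatorname{sign}X$ with the Fejér kernel of degree $d$. This kernel is nonnegative with mean one, so $\chi$ is a cosine polynomial of degree at most $d$ with $|\chi|\le2/5$. Consequently
$$\varphi=\big(\tfrac1{20},\ \tfrac1{20},\ \tfrac9{20}-\chi,\ \tfrac9{20}+\chi\big)\in\mathcal F.$$
For this $\varphi$ and $1\le j\le d$, we have $f_j=\frac25\rho_j\int\operatorname{sign}(X)\cos j\omega$. Also $\sum_{j\ge1}f_j^2\le\frac12\int\chi^2\le2/25$.

Choose $\delta\in\mathcal W$ with $\dot b_{21}=2$ and $\dot a_{21}=0$, and let $v=(\delta,K_\varphi\delta)$. By (14),
$$\|v\|^2\le\frac{33}{25},\qquad\langle Z,v\rangle=\langle Z,(\delta,0)\rangle+\frac45\int|X|.$$
The term $\langle Z,(\delta,0)\rangle$ has mean zero. Convexity of the Euclidean norm gives
$$\mathbb E\int|X|=\sqrt{\frac2\pi}\int\Big(\sum_{j=2}^d\rho_j^2\cos^2j\omega\Big)^{1/2}\ge\Big(\frac2\pi\Big)^{3/2}\Big(\sum_{j=2}^d\rho_j^2\Big)^{1/2}\ge\frac{\sqrt d}4.$$
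The last step uses $(2/\pi)^{3/2}>1/2$ and
$$\sum_{j=2}^d\rho_j^2=\frac{(d-1)d(2d-1)}{6(d+1)^2}\ge\frac d4\qquad(d\ge13).$$
Thus $\mathbb E\langle Z,v\rangle\ge\sqrt d/5$. Since $\langle Z,v\rangle\le W\sqrt{33}/5$, we obtain
$$\mathbb EW\ge\sqrt{d/33}.\tag{16}$$

*Step 4: The strong directions cannot provide this fit.* To each pair $(\delta,\varphi)$ with $\varphi\in\mathcal F$, associate
$$v=(\delta,K_\varphi\delta),\qquad v_w=(\delta^w,K_\varphi\delta^w),\qquad v'=(\delta^s,0)+v_w.$$
By (13), $\|v-v'\|\le\varepsilon\min(\|v\|,\|v'\|)$.

Let $Z_s$ be the projection of $Z$ onto $\mathcal S\times\{0\}$, and put $\Delta^2=\|Z\|^2-\|Z_s\|^2-W^2$. The two terms of $v'$ are orthogonal, and $\langle Z,v_w\rangle\le W\|v_w\|$. Hence
$$\|Z-v'\|^2\ge\Delta^2+(W-\|v_w\|)^2.\tag{17}$$
The value $\Delta^2$ is attained by projecting $Z$ separately onto $\mathcal S\times\{0\}$ and $\mathcal K_w$. The resulting $v'$ has norm at most $\|Z\|$, so its associated $v\in\mathcal K$ is within $\Delta+\varepsilon\|Z\|$ of $Z$.

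The nearest point $\hat v$ is at least as close to $Z$, and $\|\hat v\|\le\|Z\|$ by (5). Thus $\|Z-\hat v'\|\le\Delta+2\varepsilon\|Z\|$. Using (17), $\Delta\le\|Z\|$ and $\varepsilon\le1$, we find
$$(W-\|\hat v_w\|)^2\le8\varepsilon\|Z\|^2.$$
By (15), $\|\hat v_w\|^2\le2\|\hat\delta^w\|_r^2$. Together with (16), $\mathbb E\|Z\|^2\le6d$ and the triangle inequality in $L^2$, this gives
$$\big(\mathbb E\|\hat\delta^w\|_r^2\big)^{1/2}\ge\sqrt d\,\big(66^{-1/2}-C\sigma^{-1/2}\big).$$

By (5) and (10), we also have $\mathbb E|\hat\delta^s|^2\le Cd/\sigma^2$. Another use of (10) gives
$$\mathbb E|\hat\delta_2|^2\ge\big(\tfrac4{66}-C\sigma^{-1/2}\big)d,\qquad\mathbb E|\hat\delta|^2\ge\big(\tfrac8{66}-C\sigma^{-1/2}\big)d.$$
Divide these by the bounds in (11). Without the error terms, both ratios equal $d/132$. Under the stated conditions on $\sigma$, a sufficiently large absolute $\sigma_0$ makes both at least $d/150$. ∎

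*Remark 3.* The loss also occurs at systems where ML is efficient. Truncate the normalized squared errors at a large constant. For all large $N$, the ratio of the truncated risks at $\theta^0$ then exceeds $d/151$. For fixed $N$ these risks are continuous in $\theta$, so the inequality holds on an open neighborhood of $\theta^0$ that depends on $N$. By Theorem 3, ML is asymptotically efficient at almost every point of that neighborhood. Efficiency is therefore not uniform over the points that satisfy (R).

## VI. Upper Bound

We now show that no network gives a loss of larger order, whichever estimator is used for comparison. To exclude estimators that simply guess $\beta^0$, we use the local maximal risk.

Let $Q$ be any matrix with $2n$ columns, and let $\beta_N=\beta^0+\delta/\sqrt N$. For an estimator sequence $\tilde\beta_N$, define
$$R_Q(\tilde\beta)=\sup_{\eta,\ \varphi\in\mathcal F_{\rm int},\ t>0}\ \limsup_{N\to\infty}\ \mathbb E_{\theta_N(\eta,\varphi)}\min\big\{N|Q(\tilde\beta_N-\beta_N)|^2,\ t\big\}.$$

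With many measured signals, the dimension of $\mathcal E$ need not be of order $n$. We therefore need a bound that depends only on the number of parameters. The next lemma is a combination of standard tools.

**Lemma 5.** *Let $\mathcal U$ be a nonempty set of unit vectors in the image of a polynomial map $\mathbb R^D\to\mathcal E$ of degree at most two. Then $W_{\mathcal U}=\sup_{v\in\mathcal U}\langle Z,v\rangle$ satisfies $\mathbb EW_{\mathcal U}^2\le CD$.*

*Proof:* Consider the half-spaces $\{Y:\langle Y,v\rangle>0\}$ with $v\in\mathcal U$. By Warren's theorem, in the form given in [18], any $m\ge D$ polynomials of degree at most two in $D$ variables have at most $(16em/D)^D$ sign patterns. If the half-spaces shatter $m\ge D$ points, then $2^m\le(16em/D)^D$, which forces $m<9D$. Their Vapnik–Chervonenkis (VC) dimension is thus less than $9D$.

For any probability measure and $0<t<1$, the indicators of a class with VC dimension at most $h$ have an $L^2$ net of radius $t$ with at most $(2/t)^{Ch}$ elements [19, Theorem 8.3.18]. Under the standard Gaussian measure, the squared $L^2$ distance between the half-spaces of $v$ and $v'$ is their angle divided by $\pi$. This is at least $\|v-v'\|/\pi$. Hence $\mathcal U$ can be covered by $\mathcal N(t)\le(C/t)^{CD}$ balls of radius $t$, for $0<t\le2$.

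Dudley's inequality [19, Theorem 8.1.3] now gives
$$0\le\mathbb EW_{\mathcal U}\le C\int_0^2\sqrt{\ln\mathcal N(t)}\,dt\le C\sqrt D.$$
Since $W_{\mathcal U}$ is a 1-Lipschitz function of $Z$, its variance is at most one. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, for every network satisfying A1–A7, every $Q$ and every estimator sequence $\tilde\beta_N$,*
$$R_Q(\hat\beta)\le Cn\,R_Q(\tilde\beta).$$

*Proof:* We compare both risks with a modulus of continuity, as in [20]. Let $\mathcal U$ be the set of unit vectors in the cone $\mathcal K-\mathcal K$, and put
$$\mu=\sup\{|Q\delta|:(\delta,\Psi)\in\mathcal U\}.$$
The expression $K_\varphi\delta$ is bilinear, so Lemma 5 applies with $D=2(3n+M)\le8n$.

Let $v\in\mathcal K$, and let $\hat v$ be the point of $\mathcal K$ nearest to $Z+v$. From $\|Z+v-\hat v\|\le\|Z\|$ we obtain
$$\|\hat v-v\|^2\le2\langle Z,\hat v-v\rangle\le2W_{\mathcal U}\|\hat v-v\|.$$
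Theorem 2 and Lemma 5 therefore give
$$R_Q(\hat\beta)\le4\mu^2\,\mathbb EW_{\mathcal U}^2\le Cn\mu^2.$$

Next take two points $v^{(j)}=(\delta^{(j)},K_{\varphi^{(j)}}\delta^{(j)})$ with $\varphi^{(j)}\in\mathcal F_{\rm int}$ and $\|v^{(1)}-v^{(2)}\|=1$. By density, $\tau=|Q(\delta^{(1)}-\delta^{(2)})|$ can be made arbitrarily close to $\mu$. Choose $\eta^{(j)}$ so that $V_{\varphi^{(j)}}\eta^{(j)}=v^{(j)}$.

By (3), the log-likelihood ratio between the two sequences $\theta_N(\eta^{(j)},\varphi^{(j)})$ converges to $\mathcal N(1/2,1)$ under one of them and to $\mathcal N(-1/2,1)$ under the other. The two error probabilities of any test thus have a sum whose lower limit is at least $2\mathbb P(\mathcal N(0,1)>1/2)>0.6$.

Apply this to the test that selects the value of $Q\beta_N$ nearer to $Q\tilde\beta_N$. Under one of the two sequences,
$$\limsup_{N\to\infty}\mathbb P\big(\sqrt N|Q(\tilde\beta_N-\beta_N)|\ge\tau/2\big)\ge0.3.$$
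Hence $R_Q(\tilde\beta)\ge0.3\,\mu^2/4$, which proves the theorem. ∎

**Corollary 6.1.** *For $n\ge28$, the supremum of $R_Q(\hat\beta)/\inf_{\tilde\beta}R_Q(\tilde\beta)$ over all $Q\ne0$ and all networks of total order at most $n$ that satisfy A1–A7 lies between $(n-3)/300$ and $Cn$.*

*Proof:* The upper bound is Theorem 6. For the lower bound, apply Theorem 4 with $d=\lfloor n/2\rfloor-1$. By Theorem 2 and Remark 1, $R_Q(\hat\beta)\ge\mathbb E|Q\hat\delta|^2$ and $R_Q(\bar\beta)=\mathbb E|Q\bar\delta|^2$. ∎

## VII. Discussion

In the network (8), the data determine only the sum of the four noise spectra. The split between modules 3 and 4 is free and has no effect at the true plant. An error in the gain of module 2 makes that split visible, at about $d$ lags where the true noise has no correlation. The likelihood can then use the split to fit the sample correlations at those lags. The improvement is of order $d$, which pays for a plant error of order $\sqrt{d/N}$. Least squares has no noise model with which to make this trade.

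The results have the following limits.

- They concern global minimizers of the exact likelihood, with $N\to\infty$ for a fixed network. The zero-initial-covariance approximation used for computation in [7] is not covered, since that criterion need not be constant on $\{\beta^0\}\times\mathcal F$.
- Only the order of the worst-case loss is determined. The constant $1/150$ is not optimized, and the bound in Theorem 4 exceeds one only for $d>150$. The failure of normality in Corollary 3.1 occurs already for first-order modules.
- Differential identifiability is assumed throughout.

## VIII. Conclusions

Under A1–A7, the efficiency result of [7] extends exactly to the plants that satisfy (R). At all other plants, the ML estimate still converges at rate $\sqrt N$, but its limit is not Gaussian. Its asymptotic mean squared error can then exceed that of ordinary least squares by a factor proportional to the total order, with four modules and one measured signal. In local asymptotic risk, no network satisfying the assumptions gives a loss of larger order.

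## IX. Appendix

This appendix proves Lemma 1.

### A. Toeplitz Limits

All symbols below are real rational functions without poles on the unit circle. We use that $T_N(f)$ has operator norm at most $\sup_\omega\|f(\omega)\|$, and that $f\succeq\kappa I$ implies $T_N(f)\succeq\kappa I$.

Let $P_N$ be a fixed product of matrices $T_N(f_i)$ and inverses $T_N(f_j)^{-1}$ with $f_j\succ0$. Let $f$ be the corresponding product of the $f_i$ and $f_j^{-1}$. We claim that, whenever the dimensions fit,
$$\frac1N\operatorname{tr}P_N\to\int\operatorname{tr}f,\qquad\frac1Nr^TP_Nr\to\int\operatorname{tr}(f\Phi_r)\quad\text{in probability}.\tag{18}$$

By Widom's identity [21], $T_N(f_1f_2)-T_N(f_1)T_N(f_2)$ is a sum of two truncated products of Hankel operators. For rational symbols these have rank bounded independently of $N$. Taking $f_2=f_1^{-1}$ shows that $T_N(f_1)^{-1}-T_N(f_1^{-1})$ also has bounded rank. Thus $P_N-T_N(f)$ has bounded rank and bounded norm, which proves the first limit.

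It also follows that $\mathbb E|r^T(P_N-T_N(f))r|$ is at most a constant times the norm of the covariance matrix of $r$. This norm is $o(N)$, since the autocovariances of $r$ tend to zero by the Riemann–Lebesgue lemma. Finally, $r^TT_N(f)r/N$ has the stated limit for trigonometric polynomials $f$ by the ergodic theorem, and for general $f$ by uniform approximation.

### B. Convergence of the Estimate

On a compact neighborhood of $\Theta$, the symbols and their parameter derivatives are uniformly bounded. The spectrum $\Phi$ is uniformly positive definite there by A2 and A3. Hence the derivatives of $\ell_N$ of orders one to three are bounded, uniformly in $\theta$, by a constant times
$$N+|x|^2+|r|^2=O_p(N).\tag{19}$$

Given $r$, write the true residual as $\epsilon_0=\Gamma_0^{1/2}\xi$, where $\Gamma_0=T_N(\Phi_0)$ and $\xi$ is standard Gaussian. At a fixed $\theta$, the function $\ell_N$ and each of its derivatives has the form
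$$h_0+h^T\xi+\xi^TH\xi,\qquad|h|^2=O_p(N),\quad\|H\|=O(1),\tag{20}$$
where $h_0$, $h$ and $H$ do not depend on $\xi$. Every conditional cumulant of (20) of order at least two is $O_p(N)$.

By (18), (20) and Szegő's limit theorem [21],
$$\frac1N\ell_N(\theta)\to\frac12\int\Big[\ln\det\Phi+\operatorname{tr}\Phi^{-1}\big(\Phi_0+\tilde{\mathbf G}\Phi_r\tilde{\mathbf G}^*\big)\Big]$$
in probability, where $\tilde{\mathbf G}=\mathbf G_c(\beta)-\mathbf G_c(\beta^0)$. By (19), the convergence is uniform on $\Theta$.

The limit is continuous, and it is minimal exactly when $\Phi=\Phi_0$ and $\tilde{\mathbf G}=0$. By A1 and A5, this means that $\beta=\beta^0$ and $\varphi\in\mathcal F$. Compactness gives the first statement of Lemma 1. This part is a version, in probability, of the consistency argument in [7].

### C. Expansion of the Likelihood

For $\varphi\in\mathcal F'$, the parameter $(\beta^0,\varphi)$ gives the same distribution and the same value of $\ell_N$ as $\theta^0$. We expand $\eta\mapsto\ell_N(\theta_N(\eta,\varphi))$ at zero, with $\mathcal F'$ and $\varepsilon_0$ small enough for (19) to apply.

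The linear term is $-s_N(V_\varphi\eta)$, where
$$s_N(\delta,\Psi)=\frac1{\sqrt N}\Big[r^TT_N(\mathbf g_\delta)^T\Gamma_0^{-1}\epsilon_0+\tfrac12\epsilon_0^T\Gamma_0^{-1}T_N(\Psi)\Gamma_0^{-1}\epsilon_0-\tfrac12\operatorname{tr}\big(\Gamma_0^{-1}T_N(\Psi)\big)\Big].$$
This is a linear functional on $\mathcal E$, and we define $Z_N$ by $s_N=\langle Z_N,\cdot\rangle$. Given $r$, the variable $s_N(\delta,\Psi)$ has mean zero and variance
$$\frac1N\Big[r^TT_N(\mathbf g_\delta)^T\Gamma_0^{-1}T_N(\mathbf g_\delta)r+\tfrac12\operatorname{tr}\big((\Gamma_0^{-1}T_N(\Psi))^2\big)\Big].$$
By (18), this variance tends to $\|(\delta,\Psi)\|^2$ in probability. By (20), the conditional cumulants of order $j\ge3$ are $O_p(N^{1-j/2})$. Hence $Z_N\Rightarrow Z$.

By the information identity, the conditional mean of the second derivative in the direction $\eta$ equals the conditional variance of $s_N(V_\varphi\eta)$. The conditional variance of that derivative is $O_p(1/N)$ by (20). It therefore converges to $\|V_\varphi\eta\|^2$ in probability, for each fixed $\varphi$.

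At $\eta=0$, the residual and $\Gamma$ do not depend on $\varphi$, and the derivatives of $\Gamma$ are affine in $\varphi$. The Hessian is thus a polynomial in $\varphi$ of degree at most two. Convergence at finitely many interpolation points then gives uniform convergence on $\mathcal F'$.

Finally, (19) bounds the third-order remainder by $O_p(N^{-1/2})|\eta|^3$. This proves (3). ∎

## References

[1] U. Forssell and L. Ljung. Closed-loop identification revisited. *Automatica*, 35(7):1215–1241, 1999.

[2] J. M. Hendrickx, M. Gevers, and A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automat. Control*, 64(6):2240–2253, 2019.

[3] A. Hansson, J. V. G. da Mata, and M. S. Andersen. Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107, 2026.

[4] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger, and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates. *Automatica*, 49(10):2994–3006, 2013.

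[5] J. V. G. da Mata, A. Hansson, and M. S. Andersen. Prediction error method for identification of subnetworks of dynamical systems. arXiv:2610.06554, 2026.

[6] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers. Prediction error identification of linear dynamic networks with rank-reduced noise. *Automatica*, 98:256–268, 2018.

[7] A. Hansson, J. V. G. da Mata, and M. S. Andersen. Maximum likelihood estimation for system identification of networks of dynamical systems. arXiv:2506.20628, 2025.

[8] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25(3):573–578, 1954.

[9] C. J. Geyer. On the asymptotics of constrained M-estimation. *Ann. Statist.*, 22(4):1993–2010, 1994.

[10] M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.*, 37(2):979–1012, 2009.

[11] R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 64(2):247–254, 1977.

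[12] D. Dacunha-Castelle and E. Gassiat. Testing the order of a model using locally conic parametrization: Population mixtures and stationary ARMA processes. *Ann. Statist.*, 27(4):1178–1209, 1999.

[13] D. W. K. Andrews and X. Cheng. Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80(5):2153–2211, 2012.

[14] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42(3):273–325, 2006.

[15] Y. Baraud and L. Birgé. Une alternative robuste au maximum de vraisemblance: la ρ-estimation. arXiv:1703.01654, 2017.

[16] L. Aolaritei, M. I. Jordan, R. Pathak, and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

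[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19(2):633–667, 1991.

[21] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
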